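# Towards Noise-Free Certified Unlearning: When Retraining Returns the Same Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning by noise addition depends on how far the retrained model lies from the original one. For nonconvex models, Zhang et al. (2024) bound this distance by the diameter of the parameter space. We show that, for exact minimization of the classification error and requests chosen independently of the data, the distance is usually zero. If the class has VC dimension $d$ and $m$ of $n$ samples are deleted, retraining returns identical weights except with probability $\tilde O(\min\{m\sqrt{d/n},\,d\sqrt{m/n}\})$. Hence $\tilde\Omega(n/d^2)$ samples can be unlearned without noise or computation. The result holds for every architecture and distribution, with no convexity, smoothness or margin condition. It is tight up to logarithms for every class of binary classifiers. For real-valued losses and approximate minimizers, we bound the change in test loss in terms of the generalization gap, which gives width-independent guarantees for norm-bounded networks.

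## 1 Introduction

Machine unlearning asks for a model that behaves as if some training samples had never been used. A common way to certify this is to estimate the retrained model and hide the estimation error with noise (Guo et al., 2020; Sekhari et al., 2021). Under strong convexity, a deletion moves the minimizer only slightly, so little noise is needed.

Zhang et al. (2024) carried this approach over to deep neural networks (DNNs). They model training as empirical risk minimization (ERM) over a ball of radius $C$ and estimate the retrained model by a damped Newton step. Their error bound depends on the distance between the original and retrained minimizers, for which they use the worst-case value $2C$. Their noise therefore does not decrease as the dataset grows. Their experiments delete randomly chosen samples, and they remark that further assumptions on this distance would tighten the certificate. This suggests a basic question: how far does a nonconvex minimizer move when typical samples are deleted?

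Classical stability theory gives a partial answer. Over a Donsker class, changing $o(\sqrt n)$ samples changes the learned function by a vanishing amount (Caponnetto & Rakhlin, 2006). This does not certify the weights, and it stops at $\sqrt n$ deletions.

In this paper, we prove that the minimizer of the classification error usually stays exactly the same through a number of deletions that is linear in $n$ up to logarithms. Training uses no rounding, regularization or noise. First, we show that switches between similar classifiers are rare. We then show that switches between dissimilar classifiers come in bursts, so the probability of seeing one is far below their expected number. A matching lower bound determines the deletion capacity of ERM for every class of binary classifiers. Finally, we treat real-valued losses, nonconvergence, sequential requests and fixed datasets.

## 2 Certified Unlearning

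***Preliminary.*** Let $\mathcal H$ be a parameter space, $\ell(w,z)\ge0$ a loss, and $\mathcal D=(z_1,\dots,z_n)$ a dataset. Write $\mathcal L(w,\mathcal D)$ for the average loss and $\mathcal A$ for the learning process. The unlearned set $\mathcal D_u$ has $m$ samples, and $\mathcal D_r=\mathcal D\setminus\mathcal D_u$. The letters $K$ and $c$ denote positive universal constants that may change from line to line.

**Definition 2.1** (Guo et al., 2020; Zhang et al., 2024). An unlearning process $\mathcal U$ is $(\varepsilon,\delta)$-certified on $(\mathcal D,\mathcal D_u)$ if the laws $\mu$ of $\mathcal U(\mathcal D,\mathcal D_u,\mathcal A(\mathcal D))$ and $\nu$ of $\mathcal U(\mathcal D_r,\emptyset,\mathcal A(\mathcal D_r))$ satisfy
$$\mu(\mathcal T)\le e^\varepsilon\nu(\mathcal T)+\delta,\qquad \nu(\mathcal T)\le e^\varepsilon\mu(\mathcal T)+\delta$$
for all measurable $\mathcal T\subseteq\mathcal H$.

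**Definition 2.2** (Oblivious requests). Requests are *oblivious* if $\mathcal D$ is the first half of an exchangeable sequence $z_1,\dots,z_{2n}$ and the requests name distinct indices of $\mathcal D$ chosen independently of that sequence. We write $\mathcal D^{(t)}$ for the data retained after $t$ requests, so $\mathcal D_r=\mathcal D^{(m)}$.

This includes i.i.d. data with any fixed or uniformly random set of deleted indices.

***Certified Unlearning and Stability.*** If $\mathcal A$ is deterministic and $\mathcal A(\mathcal D)=\mathcal A(\mathcal D_r)$, then returning the original weights is $(0,0)$-certified on $(\mathcal D,\mathcal D_u)$. This holds against an observer who knows all the data and sees all the weights. Our goal is to bound the probability that this equality fails.

***Additional Remarks on Requests.*** Some restriction on requests is necessary. For a threshold classifier placed at the smallest positive example, deleting that one example changes the model. Section 4 gives a weaker guarantee for requests that depend on the data.

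## 3 Methodology

***Existing Studies.*** Let $w^*=\mathcal A(\mathcal D)$ and $\tilde w^*=\mathcal A(\mathcal D_r)$. For a loss with $M$-Lipschitz Hessian, Lemma 3.3 of Zhang et al. (2024) bounds the error of a Newton step by
$$\frac M2\,\|H_{w^*}^{-1}\|\,\|w^*-\tilde w^*\|^2 .$$
After damping the Hessian and substituting $\|w^*-\tilde w^*\|\le2C$, their Theorem 3.4 gives a bound that is never smaller than $C$. We study $w^*-\tilde w^*$ directly, using the randomness already present in the sample.

***Approximation Error.*** We make two assumptions.

**Assumption 3.1.** The loss takes values in $\{0,1\}$.

**Assumption 3.2.** The space $\mathcal H$ is countable and enumerated independently of the data. The process $\mathcal A$ returns the first empirical risk minimizer.

Assumption 3.1 covers binary, multiclass, top-$k$ and margin errors. Assumption 3.2 asks for consistent tie-breaking. For example, $\mathcal H$ may consist of the floating-point weights of a DNN with $\|w\|\le C$, ordered by norm and then lexicographically.

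Let $\Pi(N)$ be the largest number of distinct vectors $(\ell(w,z_1),\dots,\ell(w,z_N))$ that $\mathcal H$ realizes on $N$ samples. Fix any
$$\Lambda\ge\ln\big(2n\,\Pi(2n)\big).$$
If the loss class has VC dimension $d\ge1$, Sauer's lemma allows $\Lambda=O(d\log n)$. For any network with $p$ weights of $b$ bits each, we may take $\Lambda=O(pb+\log n)$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, for $1\le m\le n/2$ oblivious requests,*
$$\Pr\Big(\mathcal A(\mathcal D^{(t)})\ne\mathcal A(\mathcal D)\text{ for some }t\le m\Big)\le K\min\left\{m\sqrt{\frac\Lambda n},\ \ \Lambda\sqrt{\frac mn}\,\ln\Big(2+\frac m\Lambda\Big)\right\}.\tag{1}$$

The proof is in Appendix A.1. The first term is a union bound over single deletions and becomes vacuous before $m=\sqrt n$. The second term is our main result. Up to logarithms, it depends on $n$ only through the deleted fraction $m/n$. The theorem allows many population minimizers and arbitrary label noise.

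The proof has two steps. Call a change of minimizer a *switch*, and let its *size* be the fraction of samples on which the two losses differ.

1. A single deletion causes a switch of size at most $r$ with probability $O(\Lambda\sqrt{r/n})$. We group similar classifiers into cells and subtract a representative of each cell. Because losses are binary, switches between cells cannot cancel the contribution of switches within cells.
2. After a switch of size $r\gg1/m$, the two classifiers are nearly tied. Their loss difference then fluctuates by about $\sqrt{mr}$ over $m$ deletions. This forces about $\sqrt{mr}$ further switches in expectation, unless a larger switch occurs first.

Dividing the expected count $m\Lambda\sqrt{r/n}$ by $\sqrt{mr}$ gives $\Lambda\sqrt{m/n}$ at every scale $r$. The logarithm in (1) counts the scales.

***Tightness.*** Both terms of (1) are needed, whatever the architecture.

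**Theorem 3.4.** *Let $\mathcal H$ be any class of binary classifiers with VC dimension $d$, where $2\le d\le n$, and let $\ell$ be the classification error. There is a distribution such that, for i.i.d. data, $1\le m\le n/2$ oblivious requests and every ERM rule $\mathcal A$,*
$$\Pr\big(\mathcal A(\mathcal D_r)\ne\mathcal A(\mathcal D)\big)\ge c\min\left\{1,\ m\sqrt{\frac dn},\ d\sqrt{\frac mn}\right\}.$$

The proof is in Appendix A.2. Suppose $n$ exceeds $d\log n$ by a sufficiently large constant factor. At a small constant failure probability, Theorems 3.3 and 3.4 show that the number of oblivious deletions that ERM tolerates on every distribution is
$$\tilde\Theta\Big(\sqrt{n/d}+n/d^2\Big).$$

***General Losses.*** Theorem 3.3 fails for real-valued losses, since even the sample mean of continuous data changes with every deletion. However, one random number per sample restores it. For $\ell\in[0,1]$, attach an independent uniform threshold $\tau_i\in[0,1]$ to each sample, and minimize
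$$\sum_i\mathbf 1\{\ell(w,z_i)>\tau_i\}.\tag{2}$$

**Corollary 3.5.** *Let the data be i.i.d., and let the loss class have pseudo-dimension $d\ge1$. The first minimizer of (2) has expected excess risk at most $K\sqrt{d/n}$ for the original loss $\ell$. If retained samples keep their thresholds, it satisfies (1) with $\Lambda=O(d\log n)$.*

The proof is in Appendix A.3. For ReLU networks with $p$ weights and depth $L$, and a loss that is monotone in the margin, $d=O(pL\log p)$ (Bartlett et al., 2019).

## 4 Practical Consideration

***Nonconvergence.*** We now drop both assumptions. The loss may be unbounded, ties may be broken arbitrarily, and training may stop short of the minimum. The weights can then change completely, for instance by a permutation of neurons. The loss at a test point is still stable.

Let the data be i.i.d. and let $R(w)=\mathbb E\,\ell(w,z)$. We assume that the quantities below are measurable and integrable.

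**Theorem 4.1.** *Consider $0\le m<n$ oblivious requests. Let $w$ be any model trained on $\mathcal D$, and let $w'$ be any model trained on $\mathcal D_r$. Suppose that both pairs $(v,S)=(w,\mathcal D)$ and $(v,S)=(w',\mathcal D_r)$ satisfy*
$$\mathbb E\Big[\mathcal L(v,S)-\inf_{\mathcal H}\mathcal L(\cdot,S)\Big]\le\xi,\qquad\mathbb E\Big[R(v)-\inf_{\mathcal H}\mathcal L(\cdot,S)\Big]\le g.$$
*Then, for an independent test sample $z$,*
$$\mathbb E\,\big|\ell(w,z)-\ell(w',z)\big|\le14\sqrt{(m+1)g^2+n\xi g}.\tag{3}$$

The proof is in Appendix A.4. For exact ERM, $\xi=0$ and $g$ bounds the expected generalization gap. The case $m=1$ then says that every ERM that generalizes is hypothesis stable, at the rate of its own gap. The factor $\sqrt m$ is optimal: the example of Theorem 3.4 with $d=2$ has $g=O(n^{-1/2})$, while the left side of (3) is $\Omega(\sqrt{m/n})$.

Consider bias-free ReLU networks of depth $L$ with $\|w\|_2\le C$, inputs of norm at most one, and a loss that is 1-Lipschitz in the scalar output. By homogeneity, every layer can be rescaled to Frobenius norm at most $C/\sqrt L$. Theorem 1 of Golowich et al. (2018) bounds the Rademacher complexity on $s$ samples by $(\sqrt{2L\ln2}+1)(C^2/L)^{L/2}/\sqrt s$. Symmetrization and contraction therefore allow
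$$g=\xi+\frac{2(\sqrt{2L\ln2}+1)(C^2/L)^{L/2}}{\sqrt{n-m}}.$$
For fixed $C$ and $L$, the exact minimizers thus differ by $O(\sqrt{m/n})$ in the sense of (3) when $1\le m\le n/2$, at any width.

Theorem 4.1 also covers data-dependent requests when $\ell\in[0,1]$. After any $m$ deletions, an exact retrained minimizer is $(m/n)$-suboptimal on $\mathcal D$. We may regard both models as trained on $\mathcal D$ and apply (3) with no deletions. This gives the bound $14\sqrt{g^2+mg}$, where $g=m/n+\mathbb E\sup_w\big(R(w)-\mathcal L(w,\mathcal D)\big)$.

***Sequential Unlearning.*** Theorem 3.3 controls all intermediate models at once. For a longer stream, we can retrain on a fixed schedule and keep the current weights in between.

**Proposition 4.2.** *Under Assumptions 3.1 and 3.2, for $0<\delta<1$, a stream of at most $n/2$ oblivious requests can be served with $O(\Lambda^2\log^2n/\delta^2)$ retrainings. In each interval between retrainings, with probability at least $1-\delta$, every published model equals the model retrained on the current data.*

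The proof is in Appendix A.5. For a fixed VC class, the number of retrainings is polylogarithmic in $n$.

***Fixed Datasets.*** The assumption on the data can be replaced by subsampling. Let $\mathcal A'$ keep each sample independently with probability $1/3$ and then run $\mathcal A$.

**Proposition 4.3.** *Under Assumptions 3.1 and 3.2, fix any dataset $\mathcal D$, and let $\mathcal D_u$ be a uniformly random subset of size $1\le m\le n/8$. Returning $\mathcal A'(\mathcal D)$ unchanged is $(0,\delta(\mathcal D_u))$-certified, where*
$$\mathbb E\,\delta(\mathcal D_u)\le K\Lambda\sqrt{m/n}\,\ln(2+m/\Lambda)+2e^{-n/72}.$$

The proof is in Appendix A.6.

***Reducing the Failure Probability.*** Only the models that training actually returns need to be counted. Suppose a fixed finite set $\mathcal H_0$ contains all $m+1$ minimizers with probability at least $1-\delta$. On that event, ERM over $\mathcal H_0$ agrees with ERM over $\mathcal H$. Hence (1) holds with $\Lambda=\ln(2n|\mathcal H_0|)$ and an additional term $\delta$. In particular, a short description length for the trained network can replace the parameter count.

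## 5 Related Works

### 5.1 Exact Unlearning

Exact methods usually design training so that a deletion affects little of the computation. Examples are quantization (Ginart et al., 2019), sharding (Bourtoule et al., 2021), and noisy training with coupling (Ullah et al., 2021). The idea that a model which rarely changes is cheap to unlearn is central to the first and third of these. Theorem 3.3 shows that plain ERM already has this property for oblivious requests.

### 5.2 Certified Unlearning

Second-order methods are well studied under convexity (Guo et al., 2020; Sekhari et al., 2021; Doikov & Koloskova, 2026). For nonconvex losses, certificates have been obtained by damping (Zhang et al., 2024), rewinding (Mu & Klabjan, 2024), and noisy fine-tuning (Koloskova et al., 2025). These methods add noise and handle worst-case requests. Our weight-level guarantee adds no noise, but it requires exact minimization and oblivious requests.

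### 5.3 Stability of Empirical Risk Minimization

The identity between the generalization gap and a sample's influence on its own loss is classical (Bousquet & Elisseeff, 2002; Mukherjee et al., 2006). It underlies the first term of (1). Kutin & Niyogi (2002) and Rubinstein & Simma (2012) study single-sample changes in finite classes, where several risk minimizers lead to the rate $n^{-1/2}$. Caponnetto & Rakhlin (2006) show that the set of $o(n^{-1/2})$-approximate minimizers of a Donsker class has vanishing diameter, and they obtain a power rate under further assumptions. Theorem 4.1 needs no Donsker condition and has an explicit rate.

Theorem 3.3 is also a noise sensitivity result. Peres (2004) proved the bound $O(\sqrt\epsilon)$ for a halfspace at noise rate $\epsilon$, and Kane (2014) proved $O(\sqrt{\epsilon\log k})$ for an intersection of $k$ halfspaces. The event that one given classifier wins is such an intersection. Summing Kane's bound over all classifiers would lose a factor exponential in $d$, whereas (1) is nearly linear in $d$. Our proof borrows the bit-sampling partition of Indyk & Motwani (1998), and its counting of switches is a discrete analogue of Tanaka's formula for local time.

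## 6 Conclusion

We determined, up to logarithms and for every class of binary classifiers, how many oblivious deletions leave the empirical risk minimizer unchanged. The answer is nearly linear in the sample size for every fixed VC class. For general losses, the generalization gap controls how far the learned function moves.

These results concern global and approximately global minimizers. They do not show that SGD or Adam finds such points, and exact minimization of the classification error is computationally hard in general. The distribution-free guarantee on weights also requires more samples than the VC dimension, which Theorem 3.4 shows to be unavoidable.

## A Proofs

### A.1 Proof of Theorem 3.3

**Reduction to a finite problem.** By exchangeability, we may fix the $2n$ samples and place them in uniformly random order. Let $\mathcal F\subseteq\{0,1\}^{2n}$ be their set of loss vectors, so $\ln(2n|\mathcal F|)\le\Lambda$. Represent each vector by the first parameter that realizes it, and order $\mathcal F$ accordingly. Then $\mathcal A$ always returns the representative of the first minimizing vector.

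Let $S_0$ be a uniform $n$-subset of $[2n]$. For $t\ge1$, choose $i_t$ uniformly from $S_{t-1}$ and put $S_t=S_{t-1}\setminus\{i_t\}$. We only consider $t\le\bar t:=\lfloor n/2\rfloor$. Write $P$, $P_t$ and $\bar P_t$ for averages over $[2n]$, $S_t$ and $[2n]\setminus S_t$. For each fixed vector $f$, the process $P_tf$ is a martingale for the filtration $\mathcal G_t=\sigma(S_0,\dots,S_t)$.

Let $f_t$ be the first minimizer of $P_tf$ over $\mathcal F$, and put $I_t=\mathbf 1\{f_t\ne f_{t-1}\}$. Define $\rho(f,f')=P|f-f'|$. When $I_t=1$, there is a switch at time $t$, of size $\rho(f_{t-1},f_t)$.

Bernstein's and Chernoff's bounds remain valid for sampling without replacement (Hoeffding, 1963, Theorem 4). Consider at most $|\mathcal F|$ fixed vectors $\phi\in[-1,1]^{2n}$ with $P|\phi|\le\theta$. Bernstein's inequality and a union bound give
$$\mathbb E\max_\phi|(P_t-P)\phi|+\mathbb E\max_\phi|(\bar P_t-P)\phi|\le K\Big(\sqrt{\theta\Lambda/n}+\Lambda/n\Big).\tag{4}$$

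**Lemma A.1.** *If $I_t=1$, then $f_t(i_t)-f_{t-1}(i_t)=1$ and $0\le P_t(f_{t-1}-f_t)\le1/(n-t)$.*

*Proof.* The two integers
$$\sum_{i\in S_t}(f_{t-1}-f_t)(i),\qquad\sum_{i\in S_{t-1}}(f_t-f_{t-1})(i)$$
are nonnegative. Their sum is $f_t(i_t)-f_{t-1}(i_t)\le1$. If both vanished, both vectors would minimize on both sets, and tie-breaking would give $f_t=f_{t-1}$. Their sum is therefore one. ∎

**Lemma A.2** (Small switches are rare). *For $1\le t\le\bar t$ and $r\ge1/n$,*
$$\mathbb EI_t\le K\sqrt{\Lambda/n},\qquad\Pr\big(I_t=1,\ \rho(f_{t-1},f_t)\le r\big)\le K\Lambda\sqrt{r/n}.$$

*Proof.* We may assume $\Lambda\le n$, since both bounds are otherwise trivial. Given $S_{t-1}$, the index $i_t$ is uniform on $S_{t-1}$. Given $S_t$ alone, it is uniform on the complement of $S_t$. Thus every fixed map $f\mapsto\phi_f\in\mathbb R^{2n}$ satisfies
$$\mathbb E\big[\phi_{f_t}(i_t)-\phi_{f_{t-1}}(i_t)\big]=\mathbb E\big[\bar P_t\phi_{f_t}-P_{t-1}\phi_{f_{t-1}}\big].\tag{5}$$

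First take $\phi_f=f$. By Lemma A.1, the left side is $\mathbb EI_t$. Also,
$$\mathbb EP_{t-1}f_{t-1}=\mathbb EP_tf_{t-1}\ge\mathbb EP_tf_t.$$
Hence $\mathbb EI_t\le\mathbb E(\bar P_t-P_t)f_t$, and (4) gives the first claim.

Next fix a partition of $\mathcal F$ into cells of $\rho$-diameter at most $\theta\le1$. Let $\pi(f)$ be a fixed representative of the cell containing $f$, and take $\phi_f=f-\pi(f)$. The integrand on the left of (5) vanishes when there is no switch. At a switch, it equals
$$1-\pi(f_t)(i_t)+\pi(f_{t-1})(i_t).$$
This is nonnegative because the representatives are binary. It equals one when the switch stays within a cell.

For the right side of (5), we use $P|\phi_f|\le\theta$ and $P(\phi_{f_t}-\phi_{f_{t-1}})\le2\theta I_t$. By (4), the first claim, and $\theta\le\sqrt\theta$,
$$\Pr(\text{a switch within a cell at time }t)\le K\Big(\sqrt{\theta\Lambda/n}+\Lambda/n\Big).\tag{6}$$

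Now draw $q=\lfloor1/(2r)\rfloor$ independent uniform coordinates, independently of the sets $S_t$. Partition $\mathcal F$ according to the values on these coordinates. Two vectors at distance at most $r$ share a cell with probability at least $1-qr\ge1/2$.

Let $\theta$ be the largest cell diameter. If $q\ge1$, then $\Pr(\theta>x)\le|\mathcal F|^2e^{-qx}$, which gives $\mathbb E\theta\le(2\Lambda+1)/q\le K\Lambda r$. If $q=0$, then $\theta\le1<2r$. Averaging (6) over the partition and using Jensen's inequality yields
$$\tfrac12\Pr\big(I_t=1,\ \rho(f_{t-1},f_t)\le r\big)\le K\Big(\Lambda\sqrt{r/n}+\Lambda/n\Big).$$
Since $r\ge1/n$, the second claim follows. ∎

The first term of (1) follows by summing $\mathbb EI_t$ over $t\le m$. For the second term, we may assume
$$m\le\frac n{64\Lambda},\tag{7}$$
since the bound is otherwise trivial for large $K$.

**Weighted switches.** Call $S_t$ *balanced* if $P_t|f-f'|\ge\rho(f,f')/2$ for all pairs with $\rho(f,f')\ge1/m$. By Chernoff's bound and (7),
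$$\Pr(\text{some }S_t\text{ with }t\le\bar t\text{ is unbalanced})\le n|\mathcal F|^2e^{-n/(16m)}\le n^{-3}.\tag{8}$$
Let $\beta$ be the minimum of $\bar t$ and the first unbalanced time. This is a stopping time.

The *level* of a switch is the least integer $j\ge0$ such that its size is at most $4^j/m$. Put $W_t=2^{-j}$ if there is a switch of level $j$ at time $t$, and $W_t=0$ if there is no switch. With $\lambda=m/(m+1)$, define for $1\le t\le\beta$
$$X_t=\sum_{s=t}^{\beta}\lambda^{s-t}W_s+\lambda^{\beta-t}.$$

**Lemma A.3** (Switches come in bursts). *Let $c_0=1/5000$. On the event $\{t\le\beta,\ I_t=1\}$, we have $\mathbb E[X_t\mid\mathcal G_t]\ge c_0$.*

*Proof.* We use backward induction on $t\le\bar t$ and condition on $\mathcal G_t$ throughout. If $t=\beta$, then $X_t\ge1$. If the switch has level at most one, then $X_t\ge1/2$. Suppose therefore that $t<\beta$ and that the level is $j\ge2$. Put
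$$\alpha=2^j\ge4,\qquad a=f_{t-1},\qquad b=f_t,\qquad h=a-b.$$
By the definition of the level, $\alpha^2/(4m)<\rho(a,b)\le1$.

Let $T>t$ be the minimum of $\beta$ and the first later time with a switch of level greater than $j$. Then $\mathbb E[X_T\mid\mathcal G_T]\ge c_0$, either by induction or because $X_\beta\ge1$. Each switch in $[t,T)$ has weight at least $1/\alpha$. Hence
$$\mathbb EX_t\ge\frac N\alpha+c_0\,\mathbb E\lambda^{T-t},\qquad N:=\mathbb E\sum_{s=t}^{T-1}\lambda^{s-t}I_s\ge1.\tag{9}$$
It remains to bound $N$ from below.

For $s\ge t$, define
$$M_s=nP_sh,\qquad Y_s=nP_s(a-f_s)+nP_s(b-f_s).$$
The process $M_s$ is a martingale. Both summands of $Y_s$ are nonnegative, so $Y_s\ge|M_s|$. Lemma A.1 gives $Y_t\le2$. Together with the martingale property, it also gives, for $s<\beta$,
$$\mathbb E[Y_{s+1}-Y_s\mid\mathcal G_s]=2n\,\mathbb E[P_{s+1}(f_s-f_{s+1})\mid\mathcal G_s]\le4\,\mathbb E[I_{s+1}\mid\mathcal G_s].\tag{10}$$

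Let $\psi(x)=\frac12\big(\sqrt{x^2+\alpha^2}-\alpha\big)$. This function is convex, satisfies $0\le\psi(x)\le|x|/2$, and has $\psi''\ge1/(23\alpha)$ on $[-2\alpha,2\alpha]$. Put $V_s=Y_s-\psi(M_s)$, so that $V_s\ge|M_s|/2$ and $V_t\le2$. We claim that, for $t\le s<\beta$,
$$\mathbb E[\lambda V_{s+1}-V_s\mid\mathcal G_s]\le4\lambda\,\mathbb E[I_{s+1}\mid\mathcal G_s]-(1-\lambda)\frac\alpha{736}.\tag{11}$$
To prove this, write $\lambda V_{s+1}-V_s=\lambda(V_{s+1}-V_s)-(1-\lambda)V_s$.

*Case 1: $|M_s|\ge\alpha$.* Here $V_s\ge\alpha/2$. Since $\psi(M_s)$ is a submartingale, (10) implies (11).

*Case 2: $|M_s|<\alpha$.* The increment
$$M_{s+1}-M_s=\frac n{n-s-1}\big(P_sh-h(i_{s+1})\big)$$
has absolute value at most $4\le\alpha$. By (7), $|P_sh|<\alpha/n\le2\sqrt m/n\le1/2$. Since $h^2=|h|$ and $S_s$ is balanced, the conditional variance of the increment is at least
$$P_s|h|-(P_sh)^2\ge\tfrac12P_s|h|\ge\tfrac14\rho(a,b)\ge\frac{\alpha^2}{16m}.$$
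Taylor's theorem now gives
$$\mathbb E[\psi(M_{s+1})-\psi(M_s)\mid\mathcal G_s]\ge\frac12\cdot\frac1{23\alpha}\cdot\frac{\alpha^2}{16m}=\frac\alpha{736m}.$$
Combining this with (10), $V_s\ge0$ and $\lambda/m=1-\lambda$ proves (11).

Multiply (11) by $\lambda^{s-t}\mathbf 1\{s<T\}$, sum over $s\ge t$, and take expectations. Since $V_T\ge0$,
$$\frac\alpha{736}\big(1-\mathbb E\lambda^{T-t}\big)\le V_t+4\,\mathbb E\sum_{s=t+1}^{T}\lambda^{s-t}I_s\le2+4N\le6N.$$
The middle inequality uses $\lambda^{T-t}I_T\le1=I_t$. Thus $N/\alpha\ge c_0(1-\mathbb E\lambda^{T-t})$, and (9) gives $\mathbb EX_t\ge c_0$. ∎

**Completing the proof.** Let $U$ be the time of the first switch. On $\{U\le\beta\}$,
$$\sum_{s=1}^{\beta}\lambda^sW_s+\lambda^\beta=\lambda^UX_U.$$
Since $\lambda^m\ge1/e$, Lemma A.3 implies
$$\frac{c_0}e\Pr\big(U\le\min\{m,\beta\}\big)\le\sum_{s=1}^{\bar t}\lambda^s\,\mathbb EW_s+\mathbb E\lambda^\beta.\tag{12}$$
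By Lemma A.2 with $r=4^j/m$,
$$\mathbb EW_s\le K\sum_{j\ge0}2^{-j}\min\left\{\frac{\Lambda2^j}{\sqrt{mn}},\sqrt{\frac\Lambda n}\right\}\le\frac{K\Lambda}{\sqrt{mn}}\ln\Big(2+\frac m\Lambda\Big).$$
Moreover, $\sum_{s\ge1}\lambda^s=m$. By (8), we have $\Pr(\beta<m)\le n^{-3}$ and $\mathbb E\lambda^\beta\le n^{-3}+\lambda^{\bar t}\le Km/n$. Substituting into (12) gives
$$\Pr(U\le m)\le K\Lambda\sqrt{m/n}\,\ln(2+m/\Lambda).\qquad∎$$

### A.2 Proof of Theorem 3.4

Let the input be uniform on a shattered set $\{x_1,\dots,x_d\}$, and let the label be an independent uniform sign. Let $B_j$ and $B_j'$ be the sums of the retained and deleted labels at $x_j$.

Because the set is shattered, the retrained model predicts a sign $s_j$ with $s_jB_j=|B_j|$. If $-s_jB_j'>|B_j|$, every minimizer on $\mathcal D$ predicts $-s_j$ at $x_j$. Given the retained data and the retrained model, $(-s_jB_j')_j$ has the same law as $(B_j')_j$. It therefore suffices to bound from below
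$$Q=\Pr\Big(\bigcup_{j\le d/2}E_j\Big),\qquad E_j=\{B_j'>|B_j|\}.$$

Fix $j\le d/2$. Reveal which samples lie at $x_1,\dots,x_{j-1}$, along with their labels. Conditionally, $B_j$ and $B_j'$ are independent sums of i.i.d. steps. Each step equals $\pm1$ with probability $\kappa/2$ each and zero otherwise, where
$$\frac1d\le\kappa=\frac1{d-j+1}\le\min\Big\{\frac12,\frac2d\Big\}.$$
The step law is symmetric and unimodal on $\mathbb Z$, and hence so is the conditional law of $B_j$. Its variance is at most $2n/d$. Chebyshev's inequality and unimodality give, conditionally and for all $x\ge0$,
$$\Pr(|B_j|\le x)\ge c\min\big\{1,(1+x)\sqrt{d/n}\big\}.$$

Let $G_j$ be the event that at least $m/4$ deleted samples remain unrevealed. Markov's inequality gives $\Pr(G_j)\ge1/3$. On $G_j$, the conditional variance $\sigma^2$ of $B_j'$ is at least $m/(4d)$, and its fourth moment is at most $3\sigma^4+\sigma^2$. By symmetry and the Paley–Zygmund inequality, $B_j'>\sigma/2$ with conditional probability at least $c\min\{1,\sigma^2\}$. Thus, on $G_j$, the conditional probability of $E_j$ is at least
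$$q:=c\min\big\{m/d,\sqrt{m/d}\big\}\sqrt{d/n}.$$

Decomposing according to the first event that occurs,
$$Q\ge q\sum_{j\le d/2}\Pr\Big(G_j\setminus\bigcup_{i<j}E_i\Big)\ge\lfloor d/2\rfloor\,q\,\big(\tfrac13-Q\big).$$
Either $Q\ge1/6$ or $Q\ge\lfloor d/2\rfloor q/6$, which proves the theorem. ∎

### A.3 Proof of Corollary 3.5

The pairs $(z_i,\tau_i)$ are i.i.d. By the definition of pseudo-dimension, the binary losses in (2) have VC dimension $d$, so Theorem 3.3 applies. The population risk is unchanged, because $\mathbb E_\tau\mathbf 1\{\ell(w,z)>\tau\}=\ell(w,z)$. A class of VC dimension $d$ has expected uniform deviation at most $K\sqrt{d/n}$ (Vershynin, 2018, Section 8.3). The excess risk of ERM is at most twice this deviation. ∎

### A.4 Proof of Theorem 4.1

Relabel the samples so that $\mathcal D_r=(z_1,\dots,z_{n-m})$, and extend the sequence with fresh independent samples. Put
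$$F_t(v)=\sum_{i\le t}\ell(v,z_i),\qquad e_t=\frac1t\,\mathbb E\inf_vF_t(v).$$
Averaging over subsets shows that $e_t$ is nondecreasing. Also, $e_t\le\inf_vR(v)$.

Let $(v,t)$ be either $(w,n)$ or $(w',n-m)$. The model $v$ is independent of the samples after index $t$. For $s\ge t$, the hypotheses therefore give
$$\mathbb E[F_s(v)-\inf F_s]\le t(e_t+\xi)+(s-t)(e_t+g)-se_s\le t\xi+(s-t)g.$$
Take $s=n+k$ for an integer $k\ge1$. The absolute difference of two nonnegative numbers is at most their sum, so
$$\mathbb E|F_s(w)-F_s(w')|\le2n\xi+(2k+m)g.\tag{13}$$

Condition on $\mathcal D$, $w$ and $w'$. Put $h=\ell(w,\cdot)-\ell(w',\cdot)$ and $\bar h=R(w)-R(w')$. The difference in (13) is a constant $a$ plus a sum of $k$ independent copies $h_i$ of $h(z)$. Let $h_i'$ be further independent copies. Symmetrization and Khintchine's inequality with constant $1/\sqrt2$ (Szarek, 1976) give
$$\mathbb E\Big|a+\sum_ih_i\Big|\ge\frac12\,\mathbb E\Big|\sum_i(h_i-h_i')\Big|\ge\frac1{\sqrt8}\,\mathbb E\Big(\sum_i(h_i-h_i')^2\Big)^{1/2}\ge\sqrt{\frac k8}\;\mathbb E_z|h(z)-\bar h|.$$
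The last step uses the Cauchy–Schwarz and Jensen inequalities.

Both models have expected excess risk at most $g$, because $e_t\le\inf R$. Thus $\mathbb E|\bar h|\le2g$, and
$$\mathbb E|h(z)|\le2g+\sqrt{8/k}\,\big(2n\xi+(2k+m)g\big).$$
If $g=0$, let $k\to\infty$. Otherwise choose $k=m+1+\lfloor n\xi/g\rfloor$. Then $2n\xi+mg\le2kg$, so
$$\mathbb E|h(z)|\le(2+4\sqrt8)\,g\sqrt k\le14\sqrt{(m+1)g^2+n\xi g}.\qquad∎$$

### A.5 Proof of Proposition 4.2

Retrain after every $b=\lceil c\delta^2n/(\Lambda\ln n)^2\rceil$ requests. Each interval starts with at least $n/2$ samples and serves at most $b-1$ further requests with unchanged weights. These requests are oblivious for the current dataset. For sufficiently small $c$, Theorem 3.3 bounds the failure probability of the interval by $\delta$. The number of retrainings is at most $n/(2b)$. ∎

### A.6 Proof of Proposition 4.3

Let $\delta(\mathcal D_u)$ be the total variation distance between $\mathcal A'(\mathcal D)$ and $\mathcal A'(\mathcal D_r)$. Couple the two runs by using the same inclusion coins. By Hoeffding's inequality, the number $n'$ of samples kept from $\mathcal D$ lies in $[n/4,n/2]$ except with probability $2e^{-n/72}$.

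Condition on such an $n'$ and on the number $m'\le m\le n'/2$ of kept samples that are deleted. The kept set is a uniform $n'$-subset of $\mathcal D$, and its deleted part is a uniform $m'$-subset of it. The first $2n'$ entries of a random ordering of $\mathcal D$ are exchangeable, so Theorem 3.3 applies with $n'$ in place of $n$. It bounds the probability that the coupled outputs differ. Adding the exceptional probability bounds $\mathbb E\,\delta(\mathcal D_u)$ as claimed. ∎
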